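# A Sharp Excess Risk Bound for Debiasing Trained Models with Certified Statistical Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study post-processing when the learned rule must satisfy $\epsilon$ statistical parity on the population, across $K$ groups, with probability $1-\delta$. We give a tuning-free algorithm and a distribution-dependent bound on its excess Bayes risk. A local minimax lower bound matches the leading term, including its constant. With $N$ examples and $L=\log(K^2/\delta)$, the worst-case excess risk has order $\min\{1,\sqrt{KL/N}+KL/(N\epsilon^2)\}$ for small $\epsilon$ and large $L$. For many groups, we determine it up to a factor $1+o(1)$ at every sample size. For groups of equal mass, vanishing excess risk has a sharp threshold at $N=KL/\epsilon^2$.

## 1 Introduction

**Background.** A trained classifier can be debiased by adjusting its scores on a fresh sample. The adjusted rule is then applied to a population, where its bias may be larger than on the sample. This paper determines how much accuracy must be given up to rule that out.

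Let $\mathcal X$ be an instance space with labels in $\{0,1\}$. A sensitive attribute $s:\mathcal X\to[K]$ splits it into $K\ge2$ groups $X_k$ of positive probability. A *rule* $h:\mathcal X\to[0,1]$ gives the probability of predicting the positive class.

**Definition 1 (Statistical Parity).** A rule $h$ has *$\epsilon$ parity* if the rates $r_k(h)=\mathbb E[h(\mathbf x)\mid \mathbf x\in X_k]$ differ pairwise by at most $\epsilon$.

**Definition 2 (Certification).** A learner is *certified* at level $(\epsilon,\delta)$ if, under every distribution, it returns a rule with $\epsilon$ parity with probability at least $1-\delta$.

Let $f:\mathcal X\to[-1,1]$ be the trained score and let $\eta(x)=p(\mathbf y=1\mid\mathbf x=x)$. The Randomized Threshold Optimizer (RTO) of Alabdulmohsin and Lucic (2021) applies a ramp of width $\gamma$ to $f$ in each group. Their main theorem bounds its excess risk by

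$$
\mathbb E|2\eta-1-f|+2\gamma+\frac{8(2+1/\gamma)}{N^{1/3}}+4\sqrt{\frac{2K+2\log(2/\delta)}{N}}. \tag{1}
$$

The best $\gamma$ gives the rate $N^{-1/6}$. The bound needs an oracle choice of a target rate $\rho$, and $\epsilon$ parity is enforced only on the sample. Later work obtained root-$N$ rates and certified learners (Section 2).

Our main contribution is to identify the leading term of the best bound that a certified learner can have.

1. A variance-constrained version of RTO is certified for all group sizes and needs no oracle. Its sampling error is an explicit quantity $\Pi$, determined by the distribution and the group counts, plus a remainder of lower order than the worst-case rate (Theorems 1 and 2).
2. Near every distribution with exact scores, every certified learner must pay $\Pi$, up to a remainder of the same order (Theorem 3).
3. Maximizing $\Pi$ gives the minimax rate jointly in $N,K,\epsilon,\delta$, its exact constant for many groups, and a sharp sample-size threshold (Theorem 4).

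**Remark.** The results concern Definition 1, with the sensitive attribute available at prediction time. Theorems 1–3 are finite-sample statements, but the upper and lower bounds meet only as $K/\delta\to\infty$. We have not optimized the remainders, and we report no experiments.

## 2 Related Work

Randomized post-processing goes back to Hardt et al. (2016). Finite-sample guarantees for it are of three kinds.

The first kind lets the bias exceed $\epsilon$ by a vanishing amount. Xian et al. (2023) use optimal transport to obtain root-$N$ bounds on bias and risk, governed by the smallest group. See also Denis et al. (2021) and Xian and Zhao (2024). Zeng et al. (2024) obtain minimax rates for two groups under smoothness and margin conditions, with asymptotic parity.

The second kind enforces parity after averaging over the training sample, as Chzhen and Schreuder (2022) do for regression. This does not certify the rule that is deployed.

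The third kind is Definition 2, studied by Thomas et al. (2019), Li et al. (2023), and Hou and Zhang (2024). The last of these is the closest to our work. It tightens the empirical constraint by a margin that does not depend on the rule, so $\epsilon$ must exceed that margin. Its algorithm extends to several groups, while its lower bounds concern two groups and match up to logarithmic factors. It also treats other criteria, group-blind prediction, and estimation of the score, which we do not. For a given score, our bounds cover arbitrary group sizes and match in the leading constant. To our knowledge, neither that constant nor the joint minimax rate was known.

Several ingredients are borrowed. The ramp and its derivation from a quadratic penalty are due to Alabdulmohsin and Lucic (2021). Our use of the Wasserstein distance between score distributions follows Xian et al. (2023). Variance penalties were developed by Maurer and Pontil (2009). Bennouna and Van Parys (2021) proved them asymptotically optimal for confidence bounds on an expected cost. Here the number of constraints may grow, and the sampling noise may be as large as $\epsilon$.

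## 3 An Optimal Algorithm for Certified Statistical Parity

**Notation.** Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Under a distribution $P$, group $k$ has mass $p_k$ and score distribution $P_k$. Let $\sigma_k(h)\le1/2$ be the standard deviation of $h(\mathbf x)$ in group $k$. The error probability is

$$R(h)=\mathbb E[\mathbf y]-\mathbb E[(2\eta-1)h].$$

Its infimum over rules with $\epsilon$ parity on the population is $R^\star$. This is also the comparator in the proof of (1).

The sample has $N$ i.i.d. examples and is independent of $f$. It gives group counts $n=(n_k)$, frequencies $\hat p_k=n_k/N$, and empirical score distributions $\hat P_k$. We write $\mu\phi=\int\phi\,d\mu$, and $c,C$ denote positive absolute constants. Put

$$
L=\log\frac{K^2}{\delta},\quad \tau_k=\sqrt{\frac L{n_k}},\quad \tau=\sqrt{\frac{KL}N},\quad \Delta=\tau+\frac{\tau^2}{\epsilon^2},\quad \zeta=L^{-1/6}+\tau^{1/8}.
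$$

Here $\Delta$ will be the worst-case rate and $\zeta$ the relative size of the remainder.

**Algorithm.** The empirical rate of a rule in group $k$ has standard error $\sigma_k/\sqrt{n_k}$. A certified rule must withstand deviations of probability about $\delta/K$ in one group and about $\delta/K^2$ in a pair of groups. Measured in standard errors, these deviations form the set

$$
\mathcal T=\{(t,t')\in[0,t_{\max}]^2:\ t^2+t'^2\le2L\},\qquad t_{\max}=\sqrt{2\log(K/\delta)}\in[\sqrt L,\sqrt{2L}].
$$

For $r\in[0,1]^K$, $\sigma\in[0,1/2]^K$ and $j\ne k$, define

$$
\psi_{jk}(\sigma)=\max_{(t,t')\in\mathcal T}\Big(\frac{t\sigma_j}{\sqrt{n_j}}+\frac{t'\sigma_k}{\sqrt{n_k}}\Big),\qquad G_{jk}(r,\sigma)=|r_j-r_k|+\psi_{jk}(\sigma).
$$

If $n_k=0$, only $\sigma_k=0$ is allowed, and the corresponding term is zero. Taking $t=t'=\sqrt L$ for the lower bound and using Cauchy–Schwarz for the upper bound gives

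$$
\tau_j\sigma_j+\tau_k\sigma_k\le\psi_{jk}(\sigma)\le2\max\{\tau_j\sigma_j,\tau_k\sigma_k\}. \tag{2}
$$

Call $(r,\sigma)$ *admissible* if $G_{jk}(r,\sigma)\le\epsilon$ for all $j\ne k$. A rule is admissible if its population moments are. The *price of certification* is

$$
\Pi(P,n)=\inf\{R(h):h\text{ admissible}\}-R^\star\ \ge0. \tag{3}
$$

**Example 1 (Wide randomization helps).** Let $p_k=\hat p_k=1/K$ and $\tau=\sqrt3\,\epsilon$. Suppose that $f=2\eta-1$ is uniform on $[-1,1]$ in each group. The error of a rule is $1/2$ minus its average within-group covariance with $f$.

By (2), an admissible rule has average $\sigma_k$ at most $1/\sqrt{12}$. Each covariance is at most $\sigma_k/\sqrt3$, so the error is at least $1/3$. The admissible ramp $h=(1+f)/2$ attains this value. A rule with only two values per group has covariances at most $\sigma_k/2$. Hence every admissible threshold rule, even when mixed with a constant, has error above $0.355$.

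For a distribution $\mu$ on $[-1,1]$, let

$$
U(\mu;r,\sigma)=\sup\Big\{\int z\phi(z)\,d\mu(z):\ 0\le\phi\le1,\ \mu\phi=r,\ \mathrm{sd}_\mu(\phi)\le\sigma\Big\}.
$$

This function is concave in $(r,\sigma)$. For an empirical $\mu$, Lemma 1 in Appendix A shows that the supremum is attained by a constant or by an RTO ramp

$$
\phi(z)=\big[\min\{1,(z-\lambda)/\gamma\}\big]^+,\qquad\gamma>0. \tag{4}
$$

The width $\gamma$ now comes from the multiplier of the variance constraint, so it is learned separately in each group.

> **Algorithm 1: Variance-constrained RTO.**
>
> **Input:** $\epsilon,\delta,f,s$ and $N$ unlabeled examples.
>
> **Training:** For each of the at most $K+1$ sets $F=\{k:n_k\le a\}$ with $a\ge0$:
>
> 1. Set $b_k=0$ for $k\in F$, and $b_k=4/\sqrt{n_k}+2\tau_k^{3/2}+11\tau_k^2$ otherwise.
> 2. Solve the convex program
> $$\max_{r,\sigma}\sum_{k:n_k>0}\hat p_kU(\hat P_k;r_k,\sigma_k)\quad\text{s.t.}\quad \sigma_k=0\ \ (k\in F),\qquad G_{jk}(r,\sigma)+b_j+b_k\le\epsilon\ \ (j\ne k).$$
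>
> Keep the feasible solution with the largest objective.
>
> **Prediction:** On $X_k$, let $\hat h=r_k$ if $\sigma_k=0$. Otherwise let $\hat h=\phi_k\circ f$, where $\phi_k$ is a ramp or constant attaining $U(\hat P_k;r_k,\sigma_k)$.

The program with $F=[K]$ is always feasible.

## 4 Theoretical Analysis

We begin with the fairness guarantee, which needs no lower bound on the group sizes.

**Theorem 1 (Correctness).** *For every score $f$ and every $N$, Algorithm 1 is certified at level $(\epsilon,\delta)$.*

*Proof.* See Appendix B. A variance-sensitive inequality for monotone rules shows that all pairs of standardized deviations lie in $\mathcal T$, up to the margins $b_k$. ∎

The next theorem replaces (1).

**Theorem 2 (Excess Risk).** *For every distribution $P$, score $f$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
R(\hat h)-R^\star\le\Pi(P,n)+\mathbb E|2\eta-1-f|+C\zeta\Delta+5\sqrt{\frac{\log(2/\beta)}N}. \tag{5}
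$$

*Moreover, with probability at least $1-\delta$,*

$$
R(\hat h)-R^\star\le\mathbb E|2\eta-1-f|+C\Big(\sqrt{\frac{KL}N}+\frac{KL}{N\epsilon^2}\Big). \tag{6}
$$

*Proof.* See Appendix C. We adjust an admissible rule to make room for the margins, charging each group only for its own sampling error. ∎

Call a distribution *calibrated* if $\mathcal X=[K]\times[-1,1]$, the maps $s$ and $f$ are the two coordinates, and $f=2\eta-1$. For calibrated $P,Q$ with the same group masses, let $W(P,Q)=\sum_kp_kW_1(P_k,Q_k)$, where $W_1$ is the Wasserstein distance.

**Theorem 3 (Local Optimality).** *Let $\delta\le1/20$ and $L\ge8$. Fix any calibrated $P$ and any certified learner, which may use labels and return an arbitrary rule $\tilde h$. There is a calibrated $Q$ with the same group masses and $W(P,Q)\le33L^{-1/3}\tau$ such that, with probability at least $5/8$ under $Q$,*

$$
R_Q(\tilde h)-R^\star_Q\ge\Pi(P,n)-C\zeta\Delta.
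$$

*In addition, $|\Pi(P,n)-\Pi(Q,n)|\le2W(P,Q)$ for all $n$.*

*Proof.* See Appendix D. Under a Dirichlet prior centered at $P$, the group rates are independent given the data. Lower bounds on their tails force the output to be nearly admissible. ∎

Thus $\Pi$ is the local minimax excess risk up to $O(\zeta\Delta)$. This remainder is $o(\Delta)$ whenever $L\to\infty$ and $\tau\to0$. That includes two groups with $\delta\to0$, as well as many groups with $\delta$ fixed.

**Minimax Risk.** Let $\mathcal E_N$ be the infimum of all $a$ for which some certified learner has excess risk at most $a$, with probability at least $2/3$, under every calibrated distribution. Define $\mathcal E_N^{\rm bal}$ in the same way, but require accuracy only when all $p_k=1/K$. For $\epsilon\le1/4$, put $\tau_\star=27\epsilon^2/8$ and

$$
M(\tau)=\begin{cases}
\dfrac\tau2,&\tau\le\tau_\star,\\[2mm]
\dfrac{\tau_\star}4+\dfrac{2\tau^2}{27\epsilon^2},&\tau_\star\le\tau\le3\epsilon/2,\\[2mm]
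\dfrac{\tau_\star}4+\dfrac12\Big(1-\dfrac\epsilon\tau\Big),&\tau\ge3\epsilon/2.
\end{cases}
$$

**Theorem 4 (Rates and Constants).** *Let $\delta\le1/20$.*

*(a) There are absolute constants $\epsilon_0,L_0>0$ such that, for $\epsilon\le\epsilon_0$, $L\ge L_0$ and all $N$,*
$$c\min\{1,\Delta\}\le\mathcal E_N\le C\min\{1,\Delta\}.$$

*(b) If $\epsilon\to0$ and $\log(1/\delta)=o(\log K)$, then $\mathcal E_N=(1+o(1))M(\tau)$, uniformly in $N$.*

*(c) If $\epsilon\to0$, $L\to\infty$ and $N\epsilon^2/(KL)\to x\in(0,\infty)$, then*
$$\mathcal E_N^{\rm bal}\to\tfrac12[1-\sqrt x]^+.$$

The proof is in Appendix E. By part (c), equal groups admit vanishing excess risk exactly when $x\ge1$. Unequal groups can be harder. In the setting of part (b), a fixed excess risk $\alpha\in(0,1/6]$ has sample complexity

$$
N=(1+o(1))\,\frac{2}{27\alpha}\cdot\frac{K\log(K^2/\delta)}{\epsilon^2}.
$$

**Allowing Slack.** The algorithm also covers the weaker setting of (1), including $\epsilon=0$. Suppose all $\tau_k\le1$, and run it with tolerance $\epsilon+35\max_k\tau_k$. Its bias is at most that tolerance with probability $1-\delta$. With probability $1-\beta$, its excess over the optimum at level $\epsilon$ is at most

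$$\mathbb E|2\eta-1-f|+6\sqrt{K/N}+5\sqrt{\log(2/\beta)/N}.$$

Root-$N$ guarantees with slack are already known (Xian et al., 2023). Appendix C derives this one for comparison with (1).

## 5 Conclusion

Up to a remainder of lower order than the worst-case rate, certifying statistical parity amounts to a constraint on the mean and variance of the rule in each group. Ramps with learned widths solve the resulting problem, and no certified learner improves on them in the local minimax sense. The exact constant when both $K$ and $\delta$ are fixed is not determined here.

## References

- I. Alabdulmohsin and M. Lucic (2021). A near-optimal algorithm for debiasing trained machine learning models. arXiv:2106.12887.
- A. Bennouna and B. Van Parys (2021). Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I* 334, 495–500.
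- E. Chzhen and N. Schreuder (2022). A minimax framework for quantifying risk-fairness trade-off in regression. arXiv:2007.14265.
- C. Denis, R. Elie, M. Hebiri and F. Hu (2021). Fairness guarantee in multi-class classification. arXiv:2109.13642.
- T. Ferguson (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1.
- M. Hardt, E. Price and N. Srebro (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- X. Hou and L. Zhang (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
- P. Li, J. Zou and L. Zhang (2023). FaiREE: fair classification with finite-sample and distribution-free guarantee. arXiv:2211.15072.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
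- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- P. Thomas et al. (2019). Preventing undesirable behavior of intelligent machines. *Science* 366.
- R. Xian, L. Yin and H. Zhao (2023). Fair and optimal classification via post-processing. arXiv:2211.01528.
- R. Xian and H. Zhao (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.
- X. Zeng, G. Cheng and E. Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

## A Preliminary Results

Sums weighted by $\hat p_k$ omit empty groups. Write $\xi=\|p-\hat p\|_1$. We will repeatedly use

$$\mathbb E\xi\le\sum_k\sqrt{p_k/N}\le\sqrt{K/N},\qquad \hat p_k\tau_k^2=\tau^2/K.$$

### A.1 Standard Tools

Let $\hat\mu$ be the empirical distribution of $m$ independent draws from a distribution $\mu$ on $[-1,1]$. Let $D$ be the supremum distance between their distribution functions.

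**(T1)** We have $\Pr(D>a)\le2e^{-2ma^2}$ (Massart, 1990), and hence $\mathbb ED\le m^{-1/2}$. Also, $W_1(\hat\mu,\mu)\le2D$. For continuous $\phi$, integration by parts bounds $|(\hat\mu-\mu)\phi|$ by $D$ times the total variation of $\phi$.

**(T2)** Let $S=\sup_\phi|(\hat\mu-\mu)\phi|$ over a countable class of $[0,1]$-valued functions with variances at most $v^2$. By Bousquet (2002), with probability at least $1-e^{-x}$,

$$
S\le\mathbb ES+\sqrt{\frac{2x(v^2+2\mathbb ES)}m}+\frac{x}{3m}\le2\mathbb ES+v\sqrt{\frac{2x}m}+\frac{4x}{3m}.
$$

The same holds for classes that are separable in the supremum norm.

**(T3)** Suppose that changing one of $N$ independent inputs changes a function by at most $a$. With probability at least $1-\beta$, the function exceeds its mean by at most $a\sqrt{N\log(1/\beta)/2}$ (McDiarmid, 1989).

**(T4)** For finitely supported $\mu$ and real $m>0$, a draw $\mathbf q\sim\mathrm{Dir}(m\mu)$ is obtained by normalizing independent unit-scale gamma variables of shapes $m\mu_i$. The variable $\mathbf q\phi$ has mean $\mu\phi$ and variance $\mathrm{Var}_\mu(\phi)/(m+1)$. Given observations from $\mathbf q$, the posterior is Dirichlet with their counts added to $m\mu$ (Ferguson, 1973).

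### A.2 Changing the Moments of a Rule

**Lemma 1.**

*(i) Let $h$ be $[0,1]$-valued, with mean $r$ and standard deviation at most $\sigma$. For any $r'\in[0,1]$ and $\sigma'\ge0$, some $[0,1]$-valued $h'$ has mean $r'$, standard deviation at most $\sigma'$, and $\mathbb E|h-h'|\le|r-r'|+|\sigma-\sigma'|$.*

*(ii) Every rule satisfies $\mathbb E[fh\mid X_k]\le U(P_k;r_k(h),\sigma_k(h))$. Moreover,*
$$|U(\mu;r,\sigma)-U(\mu';r',\sigma')|\le W_1(\mu,\mu')+|r-r'|+|\sigma-\sigma'|.$$

*(iii) If $\mu$ has finite support, a constant or a ramp (4) attains $U(\mu;r,\sigma)$.*

*Proof.* (i) If $v=\mathrm{sd}(h)>\sigma'$, replace $h$ by $r+(\sigma'/v)(h-r)$. This changes it by at most $v-\sigma'$ in $L^1$. Next add a constant and clip to $[0,1]$. By continuity, some constant gives mean $r'$. This operation is 1-Lipschitz, so it does not increase the variance. It moves all values in one direction, so its $L^1$ cost is $|r-r'|$.

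(ii) Conditional expectation preserves the mean and does not increase the variance. Conditioning $h$ on the score gives the first claim. For the second, couple $\mathbf z\sim\mu$ and $\mathbf z'\sim\mu'$ optimally, and replace $\phi$ by $\mathbb E[\phi(\mathbf z)\mid\mathbf z']$. The objective changes by at most $\mathbb E|\mathbf z-\mathbf z'|$. Now apply (i), and use symmetry.

(iii) If $\sigma=0$ or $r\in\{0,1\}$, use a constant. Otherwise the constant $r$ verifies Slater's condition for the constraints $\mu\phi=r$ and $\mu\phi^2\le r^2+\sigma^2$. Hence, for some $\lambda\in\mathbb R$ and $\gamma\ge0$, an optimizer maximizes $(z-\lambda)\phi-\gamma\phi^2/2$ over $[0,1]$ at each support point. If $\gamma>0$, this gives (4). If $\gamma=0$, it gives a threshold with an arbitrary value at $\lambda$. On a finite support, a sufficiently narrow ramp reproduces that threshold. ∎

### A.3 Making Room in the Constraints

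For the analysis, set

$$
\omega=L^{-1/3},\quad\kappa=\frac{\sqrt\omega+\epsilon^{1/4}}{400}\le\frac1{200},\quad e_k=13\tau_k(\omega+\sqrt{\tau_k}),\quad F_0=\{k:e_k>\kappa\epsilon\}.
$$

Empty groups belong to $F_0$. Outside $F_0$ we have $\tau_k\le1$, and hence $b_k\le e_k$.

**Lemma 2.** *Suppose that $0\le d_k\le2\kappa\epsilon$ and $G_{jk}(r,\sigma)\le\epsilon+d_j+d_k$ for all $j\ne k$. Then some $(r',\sigma')$ with $\sigma'\le\sigma$ satisfies $G_{jk}(r',\sigma')\le\epsilon-d_j-d_k$ for all $j\ne k$, and*

$$
\sum_k\hat p_k\big(|r_k-r_k'|+|\sigma_k-\sigma_k'|\big)\le2\sum_k\hat p_kd_k+C\kappa\tau^2/\epsilon^2.
$$

*Proof.* Let $\rho$ be the midpoint of the range of the $r_k$, so that $|r_k-\rho|\le\epsilon/2+2\kappa\epsilon$. Obtain $r_k'$ by moving $r_k$ toward $\rho$ by $2d_k$, stopping at $\rho$.

Call $k$ *small* if $\tau_k>\epsilon/8$. Let $\sigma^0$ be $\sigma$ with the entries of small groups set to zero. By (2), $\psi_{jk}(\sigma^0)\le\epsilon/8$. Put $\sigma'=(1-128\kappa)\sigma+128\kappa\sigma^0$, and fix $j\ne k$.

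*Case 1: $\psi_{jk}(\sigma)\ge\epsilon/4$.* By convexity, $\psi_{jk}$ decreases by at least $16\kappa\epsilon\ge4(d_j+d_k)$. The distance between the rates increases by at most $2(d_j+d_k)$. So $G_{jk}$ decreases by at least $2(d_j+d_k)$.

*Case 2: $\psi_{jk}(\sigma)<\epsilon/4$.* If $r_j'$ and $r_k'$ lie strictly on opposite sides of $\rho$, their distance has decreased by $2(d_j+d_k)$, which suffices. Otherwise,

$$G_{jk}(r',\sigma')\le\tfrac34\epsilon+2\kappa\epsilon\le\epsilon-4\kappa\epsilon\le\epsilon-d_j-d_k.$$

Finally, $\sigma_k$ changes only in small groups, and by at most $64\kappa$. Their total $\hat p$-mass is at most $64\tau^2/\epsilon^2$. ∎

**Lemma 3.** *If $\tau\le1$, then*

$$\sum_{k\in F_0}\hat p_k+\sum_{k\notin F_0}\hat p_ke_k+\kappa\tau^2/\epsilon^2\le C\zeta\Delta.$$

*Proof.* Taking a geometric mean with weights $7/8$ and $1/8$ gives

$$\epsilon^{1/4}\tau^2/\epsilon^2\le\min\{\epsilon^{1/4},\tau\epsilon^{-7/4}\}\,\Delta\le\tau^{1/8}\Delta.$$

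Since $\sqrt\omega=L^{-1/6}$, this bounds the third term. By Jensen's inequality, the second term is at most $13(\omega\tau+\tau^{3/2})$.

For a nonempty group in $F_0$, either $\omega\tau_k$ or $\tau_k^{3/2}$ exceeds $\kappa\epsilon/26$. Therefore

$$\epsilon^2/\tau_k^2\le C\max\{\omega^2\kappa^{-2},\epsilon^{2/3}\kappa^{-4/3}\}\le C\max\{\omega,\epsilon^{1/3}\}\le C\kappa.$$

As $\hat p_k=\tau^2/(K\tau_k^2)$, the first term is at most $C\kappa\tau^2/\epsilon^2$. ∎

## B Proof of Theorem 1

Condition on the group memberships, so that the samples of different groups are independent. Let $\mathcal M$ be the class of continuous nondecreasing maps $[-1,1]\to[0,1]$. For a nonempty group, let $D_k$ be the distance in (T1). Let $T_k$ be the least $t\ge0$ such that

$$
|(\hat P_k-P_k)\phi|\le\frac{t\,\mathrm{sd}_{P_k}(\phi)+4}{\sqrt{n_k}}+11\tau_k^2\qquad\text{for all }\phi\in\mathcal M. \tag{7}
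$$

For empty groups, set $T_k=0$.

**One group.** Fix $t\in[0,t_{\max}]$ and let $m=\lfloor t\rfloor+1$. For each $i\in[m]$, apply (T2) with $x=(t+3)^2/2$ to the functions in $\mathcal M$ with standard deviation at most $v_i=i/(2m)$. By (T1), $\mathbb ES\le n_k^{-1/2}$. Since $L\ge\log4$, we have $t+3\le4\sqrt L$, so $4x/(3n_k)\le11\tau_k^2$.

For any $\phi\in\mathcal M$, the smallest $v_i\ge\mathrm{sd}_{P_k}(\phi)$ satisfies $v_i(t+3)\le t\,\mathrm{sd}_{P_k}(\phi)+2$. Thus (7) holds unless one of the $m$ applications fails. Using $m\le e^t$,

$$
\Pr(T_k>t)\le e^{-9/2}e^{-t^2/2-2t}. \tag{8}
$$

For $\bar T_k=\min\{T_k,t_{\max}\}$, it follows that

$$\mathbb Ee^{\bar T_k^2/2}\le1+e^{-9/2}\int_0^\infty te^{-2t}\,dt<1.003.$$

**All groups.** We exclude three events.

- Some $T_k$ exceeds $t_{\max}$. By (8), this has probability at most $0.02\delta$.
- Some pair has $\bar T_j^2+\bar T_k^2>2L$. By independence and Markov's inequality, this has probability at most $\binom K2(1.003)^2e^{-L}\le0.51\delta$.
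- Some $D_k$ exceeds $\tau_k$. By (T1), this has probability at most $2Ke^{-2L}\le\delta/4$.

Outside these events, $(T_j,T_k)\in\mathcal T$ for all $j\ne k$.

Let $(F,r,\sigma)$ be the selected solution, and write $\hat h=\phi_k\circ f$ on $X_k$, with $\phi_k\in\mathcal M$. For $k\notin F$, the function $(\phi_k-r_k)^2$ has total variation at most one. By (T1),

$$\mathrm{Var}_{P_k}(\phi_k)\le P_k(\phi_k-r_k)^2\le\sigma_k^2+\tau_k.$$

Substituting in (7) and using $T_k\le\sqrt{2L}$ gives

$$|r_k(\hat h)-r_k|\le T_k\sigma_k/\sqrt{n_k}+b_k.$$

For $k\in F$ the rule is constant, so both sides are zero. Hence $|r_j(\hat h)-r_k(\hat h)|\le G_{jk}(r,\sigma)+b_j+b_k\le\epsilon$ for every pair. ∎

## C Proof of Theorem 2

Both bounds are trivial when $\tau>1$, so assume $\tau\le1$.

### C.1 The Distribution-Dependent Bound

Let $h$ be admissible, with moments $(r,\sigma)$. Set $\sigma_k=0$ on $F_0$, which preserves admissibility. Apply Lemma 2 with $d_k=0$ on $F_0$ and $d_k=e_k$ elsewhere.

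Since $e_k$ decreases with $n_k$, Algorithm 1 examines the set $F_0$. The resulting $(r',\sigma')$ is feasible for that program. By Lemma 3, its $\hat p$-weighted distance from the original moments is at most $C\zeta\Delta$. Optimality of the algorithm's solution, Lemma 1(ii) and (T1) give

$$
\frac1N\sum_{i=1}^Nf(x_i)\hat h(x_i)\ge\sum_k\hat p_k\big(\mathbb E[fh\mid X_k]-2D_k\big)-C\zeta\Delta.
$$

Each function $z\phi_k(z)$ has total variation at most three. Apply (T1), and then replace $\hat p$ by $p$ using $|f(h-\hat h)|\le1$:

$$
\mathbb E[f(h-\hat h)]\le5\sum_k\hat p_kD_k+\xi+C\zeta\Delta. \tag{9}
$$

Given the memberships, $\sum_k\hat p_kD_k$ has mean at most $\sqrt{K/N}$ and bounded differences $1/N$. The variable $\xi$ has mean at most $\sqrt{K/N}$ and bounded differences $2/N$. By (T3), with probability at least $1-\beta$,

$$
5\sum_k\hat p_kD_k+\xi\le6\sqrt{K/N}+5\sqrt{\log(2/\beta)/N}. \tag{10}
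$$

Now $R(\hat h)-R(h)\le\mathbb E[f(h-\hat h)]+\mathbb E|2\eta-1-f|$, and $\sqrt{K/N}\le\zeta\Delta$. Taking the infimum over $h$ proves (5).

For the version with slack, (2) and $b_k\le17\tau_k$ show that the moments of every rule with $\epsilon$ parity are already feasible with $F=\emptyset$. So (9) holds without its last term. The bias guarantee persists because the events in Appendix B do not depend on the tolerance.

### C.2 Bounding the Price

Take a rule with $\epsilon$ parity, whose rates are within $\epsilon/2$ of some $\rho\in[0,1]$. Put $v_k=t_{\max}/\sqrt{n_k}$ and $\sigma_k'=\min\{\sigma_k,\epsilon/(2v_k)\}$. Move $r_k$ toward $\rho$ by $v_k\sigma_k'$, stopping at $\rho$. In an empty group, set $\sigma_k'=0$ and keep $r_k$.

Then $|r_k'-\rho|+v_k\sigma_k'\le\epsilon/2$ for every $k$, so $(r',\sigma')$ is admissible. Lemma 1(i) yields

$$
\Pi(P,n)\le\sum_k\hat p_k\,g(v_k)+\xi,\qquad g(u)=\tfrac12\min\{u,\epsilon\}+\tfrac12[1-\epsilon/u]^+. \tag{11}
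$$

Since $y^2(1-y)\le4/27$ for $y\ge0$,

$$\tfrac12[1-\epsilon/u]^+\le\frac{2u^2}{27\epsilon^2}. \tag{12}$$

Also, $\sum_k\hat p_kv_k^2\le2\tau^2$. Hence $\Pi(P,n)\le\Delta+\xi$. Together with (5) and (10) at $\beta=\delta$, this proves (6). ∎

## D Proof of Theorem 3

The claim is trivial for $\tau>1$, so assume $\tau\le1$. The condition $L\ge8$ gives $\omega\le1/2$.

### D.1 A Lower Bound on Dirichlet Tails

The following lemma uses the standard change-of-measure method.

**Lemma 4.** *Let $\mathbf q\sim\mathrm{Dir}(m\mu)$. Let $\phi$ be $[0,1]$-valued, with mean $r$ and standard deviation $\sigma$ under $\mu$. For $u\ge0$,*

$$
\Pr\Big(\mathbf q\phi\ge r+\frac{u\sigma}{\sqrt m}-\frac{u^2}m-\sqrt{\frac5{\omega m}}\Big)\ge e^{-(1+2\omega)u^2/2-2}.
$$

*For $u=0$, the probability is at least $1/2$.*

*Proof.* Assume $\sigma>0$, since otherwise the event is certain. Put

$$w=u/\sqrt m,\qquad\theta=\frac w{\sigma+w},\qquad v_i=\phi_i-r,\qquad d=\theta\sigma^2-\sqrt{\frac5{\omega m}}.$$

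Let $\Gamma_i$ be the gamma variables in (T4). Since $\theta\sigma^2\ge w\sigma-w^2$, the event in the lemma contains $A=\{\sum_i\Gamma_i(v_i-d)\ge0\}$. If $d<-1$, then $A$ is certain. So assume $|d|\le1$.

Let $\Pr'$ be the law under which $\Gamma_i$ has scale $1+\theta v_i>0$. Under $\Pr'$, the sum defining $A$ has mean $m(\theta\sigma^2-d)=\sqrt{5m/\omega}$. Its variance is at most $4m(\sigma^2+d^2)\le5m$. By Chebyshev's inequality, $\Pr'(A)\ge1-\omega$. This settles $u=0$, where the two laws agree.

In general, the inequality $x-\log(1+x)\le x^2/(2(1-|x|))$ for $|x|<1$ gives

$$
\mathrm{KL}({\Pr}'\|\Pr)=m\sum_i\mu_i\big(\theta v_i-\log(1+\theta v_i)\big)\le\frac{m\theta^2\sigma^2}{2(1-\theta)}\le\frac{u^2}2.
$$

By data processing, $(1-\omega)\log(1/\Pr(A))\le u^2/2+\log2$. Finally, $1/(1-\omega)\le1+2\omega\le2$. ∎

### D.2 The Prior and the Posterior

For a calibrated $P$, put $V_P(h)=\mathbb E_P[fh]$. Let $V^\star(P)$ be its supremum over rules with $\epsilon$ parity, and $V^\dagger(P,n)$ its supremum over admissible rules. Then $\Pi=V^\star-V^\dagger$.

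Each supremum maximizes $\sum_kp_kU(P_k;r_k,\sigma_k)$ over a set that does not depend on the $P_k$. By Lemma 1(ii), both are 1-Lipschitz in $W$. This proves the last assertion of the theorem. It also lets us round the scores to a finite grid at a cost of $\omega\tau$ in $W$. We may therefore assume that each $P_k$ has finite support and look for $Q$ within distance $32\omega\tau$.

Draw $Q_k\sim\mathrm{Dir}(\omega Np_kP_k)$ independently, and run the learner on the resulting calibrated $Q$. Condition on the sample and on the learner's randomness. The labels have the same law given the scores under every $Q$, so they do not affect the posterior. By (T4), the $Q_k$ are conditionally independent with laws $\mathrm{Dir}(m_k\bar P_k)$, where $m_k=\omega Np_k+n_k$ and $\bar P_k$ is the posterior mean.

Let $\phi_k=\tilde h(k,\cdot)$ and $Z_k=Q_k\phi_k$. Let $\bar r_k,\bar\sigma_k$ be the mean and standard deviation of $\phi_k$ under $\bar P_k$. Write $\Pr_*$ for posterior probability. By certification and Markov's inequality, with probability at least $3/4$,

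$$
{\Pr}_*\big(\max_kZ_k-\min_kZ_k>\epsilon\big)\le4\delta. \tag{13}
$$

Let $J=\{k\notin F_0:n_k\ge Np_k/2\}$. For $k\in J$ and $t\in[0,t_{\max}]$, put

$$\ell_k^\pm(t)=\pm\bar r_k+t\bar\sigma_k/\sqrt{n_k}-e_k/2.$$

We claim that

$$
{\Pr}_*\big(\pm Z_k\ge\ell_k^\pm(t)\big)\ge\min\{1/2,\ 20\omega^{-4}e^{-t^2/2}\}. \tag{14}
$$

Apply Lemma 4 to $\phi_k$ or $1-\phi_k$, with $u=[t-4\omega\sqrt L]^+$. We have $n_k\le m_k\le(1+2\omega)n_k$ and $\omega^3L=1$. Therefore

$$
\frac{u\bar\sigma_k}{\sqrt{m_k}}\ge\frac{t\bar\sigma_k}{\sqrt{n_k}}-3\omega\tau_k,\qquad\frac{u^2}{m_k}\le2\tau_k^2,\qquad\sqrt{\frac5{\omega m_k}}\le3\omega\tau_k.
$$

The three losses sum to at most $e_k/2$. If $u=0$, this proves (14). If $u>0$, then $u\le\sqrt{2L}$ implies

$$t^2=(u+4\omega\sqrt L)^2\ge(1+2\omega)u^2+16/\omega.$$

The probability is then at least $e^{8/\omega-2}e^{-t^2/2}\ge20\omega^{-4}e^{-t^2/2}$, as claimed.

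### D.3 A Certified Rule Is Nearly Admissible

Assume (13), and let $q=\lceil\omega^4K\rceil$. The multiples of $\omega\sqrt L$ in $[0,t_{\max}]$ form a grid of at most $2/\omega$ points. For each grid point $t$ and each sign, *mark* the $2(q-1)$ groups of $J$ with the largest $\ell_k^\pm(t)$. If $J$ has fewer members, mark all of them. The set $B$ of marked groups satisfies $|B|\le8\omega^3K$.

Put $F=([K]\setminus J)\cup\{k\in B:\tau_k>\kappa\epsilon\}$, and define

$$
(r_k,\sigma_k,d_k)=\begin{cases}
(\text{a posterior median of }Z_k,\ 0,\ 0),&k\in F,\\
(\bar r_k,\ \bar\sigma_k,\ e_k+\tau_k),&k\in B\setminus F,\\
(\bar r_k,\ \bar\sigma_k,\ e_k),&\text{otherwise}.
\end{cases}
$$

In all cases $d_k\le2\kappa\epsilon$. We show that

$$G_{jk}(r,\sigma)\le\epsilon+d_j+d_k\qquad\text{for all }j\ne k. \tag{15}$$

Suppose that (15) fails for a pair with $r_j\ge r_k$. Then, for some $(t,t')\in\mathcal T$, the numbers

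$$a^+=r_j+t\sigma_j/\sqrt{n_j}-d_j,\qquad a^-=r_k-t'\sigma_k/\sqrt{n_k}+d_k$$

satisfy $a^+-a^->\epsilon$. We construct a set $A^+$, containing $j$ but not $k$, such that

$$
{\Pr}_*(Z_i\ge a^+\text{ for some }i\in A^+)\ge\min\{1/2,\ 10Ke^{-t^2/2}\}. \tag{16}
$$

- If $j\in F$, take $A^+=\{j\}$. Here $a^+$ is a median of $Z_j$.
- If $j\in B\setminus F$, again take $A^+=\{j\}$. Since $t\sigma_j/\sqrt{n_j}\le\tau_j$, we have $a^+\le\ell_j^+(0)$, and (14) gives probability at least $1/2$.
- Otherwise, round $t$ down to a grid point $\bar t$. Rounding loses at most $\omega\tau_j/2\le e_j/2$, so $a^+\le\ell_j^+(\bar t)$. As $j$ is unmarked, $2(q-1)$ marked groups $i$ have $\ell_i^+(\bar t)\ge a^+$. Form $A^+$ from $j$ and $q-1$ of these groups, avoiding $k$. Then (16) follows from (14), independence, and $1-(1-x)^q\ge\max\{x,\tfrac12\min\{1,qx\}\}$.

The same construction with the opposite sign gives a set $A^-\ni k$ such that

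$${\Pr}_*(Z_i\le a^-\text{ for some }i\in A^-)\ge\min\{1/2,\ 10Ke^{-t'^2/2}\}.$$

We can choose $A^-$ disjoint from $A^+$. For $q=1$ both sets are singletons. For $q\ge2$, the set $A^+$ contains at most $q-1$ marked groups, so at least $q-1$ candidates remain.

The two events are therefore independent. By the definition of $\mathcal T$, the quantities $Ke^{-t^2/2}$, $Ke^{-t'^2/2}$ and their product are all at least $\delta$. So both events occur with probability at least $\min\{1/4,5\delta,100\delta\}=5\delta$. This contradicts (13) and proves (15).

Lemma 2 now gives an admissible $(r',\sigma')$. To bound its distance from $(\bar r,\bar\sigma)$, we use three estimates.

- Groups with $n_k<Np_k/2$ have $\hat p_k\le p_k-\hat p_k$, so their $\hat p$-mass is at most $\xi$.
- Groups in $B\cap F$ have $\hat p$-mass at most $8\omega^3\tau^2/(\kappa\epsilon)^2\le C\zeta\Delta$.
- By Cauchy–Schwarz, $\sum_{k\in B}\hat p_k\tau_k\le\tau\sqrt{|B|/K}\le C\zeta\Delta$.

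Combining these with Lemmas 2 and 3, and replacing $\hat p$ by $p$, gives

$$
\sum_kp_k\big(|\bar r_k-r_k'|+|\bar\sigma_k-\sigma_k'|\big)\le C(\zeta\Delta+\xi). \tag{17}
$$

### D.4 The Risk Bound

Let $\bar P$ be the calibrated distribution with masses $p_k$ and score laws $\bar P_k$. By (17) and Lemma 1(ii), the event (13) implies

$$V_{\bar P}(\tilde h)\le V^\dagger(P,n)+W(\bar P,P)+C(\zeta\Delta+\xi).$$

Define

$$Y=W(Q,P)+W(\bar P,P)+|V_Q(\tilde h)-V_{\bar P}(\tilde h)|+\xi.$$

Each term has expectation at most

$$\sum_k\frac{p_k}{\sqrt{\omega Np_k}}\le\sqrt{\frac K{\omega N}}=\omega\tau.$$

For the first term, write $W_1$ as the $L^1$ distance between distribution functions and apply (T4). The second follows from the first by Jensen's inequality. The third follows from (T4) under the posterior, and the fourth from Appendix A.

Hence $Y\le32\omega\tau$ with probability at least $7/8$. With probability at least $5/8$, this event and (13) both hold. In that case $W(Q,P)\le32\omega\tau$, and

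$$
R_Q(\tilde h)-R_Q^\star=V^\star(Q)-V_Q(\tilde h)\ge V^\star(P)-V^\dagger(P,n)-C\zeta\Delta.
$$

This probability is an average over the prior, so it is at least $5/8$ for some fixed $Q$. ∎

## E Proof of Theorem 4

### E.1 Reduction to the Price

Call the counts *typical* if $\xi\le8\sqrt{K/N}$, which has probability at least $7/8$. Theorem 2 with $\beta=1/8$ and Theorem 3 give

$$
\sup_P\inf_{n\text{ typical}}\Pi(P,n)-C\zeta\Delta\ \le\ \mathcal E_N\ \le\ \sup_P\sup_{n\text{ typical}}\Pi(P,n)+C\zeta\Delta, \tag{18}
$$

where $P$ ranges over calibrated distributions. The same holds for $\mathcal E_N^{\rm bal}$ with $P$ restricted to equal masses.

Put $\bar\tau_k=\sqrt{L/(Np_k)}$. Call a group *regular* if $|\hat p_k-p_k|\le\omega p_k$. A regular group has $(1-\omega)\bar\tau_k\le\tau_k\le\bar\tau_k/(1-\omega)$. For typical counts, the other groups have $p$-mass at most $\xi/\omega\le8\zeta\Delta$.

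### E.2 Hard Distributions

Let the scores be $\pm1$, with $\pi_k=P_k(\{1\})$ within $\epsilon/2$ of $1/2$. The labels are then determined by the scores, and $R^\star=0$. A rule with values $h_\pm$ in group $k$ has error $R_k=\pi_k(1-h_+)+(1-\pi_k)h_-$ there. Its standard deviation is $\sigma_k=|h_+-h_-|\sqrt{\pi_k(1-\pi_k)}$. Consequently,

$$
|r_k-\pi_k|\le R_k,\qquad\sigma_k\ge\min\{\pi_k,1-\pi_k\}-R_k. \tag{19}
$$

Call groups $j,k$ *twins* if they have equal mass, $\pi_j=(1+\epsilon)/2$ and $\pi_k=(1-\epsilon)/2$. Suppose both are regular, and put $u=(1-\omega)\bar\tau_k$. Let $R_{\rm av}$ and $\sigma_{\rm av}$ be the averages over the twins for an admissible rule.

By (2), $|r_j-r_k|+2u\sigma_{\rm av}\le\epsilon$. By (19), $r_j-r_k\ge\epsilon-2R_{\rm av}$ and $\sigma_{\rm av}\ge(1-\epsilon)/2-R_{\rm av}$. Hence $u\sigma_{\rm av}\le\min\{R_{\rm av},\epsilon/2\}$, and

$$
R_{\rm av}\ge g_-(u):=\max\Big\{\frac{(1-\epsilon)u}{2(1+u)},\ \frac12\Big(1-\epsilon-\frac\epsilon u\Big)\Big\}.
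$$

Arrange $K'=2\lfloor K/2\rfloor$ groups as twins. If one group is left over, let its mass tend to zero. For any choice of masses on the twins, (18) gives

$$
\mathcal E_N\ge\sum_{k\le K'}p_k\,g_-\big((1-\omega)\bar\tau_k\big)-C\zeta\Delta. \tag{20}
$$

Two further facts will be used. First, $\mathcal E_N$ is nonincreasing in $N$, because a learner may ignore examples. Second, $\mathcal E_N\le1/2$, by the constant rule $1/2$.

### E.3 Part (a)

The upper bound follows from (6). For the lower bound, first suppose $\tau\le4\epsilon$. Equal masses in (20) give $\mathcal E_N\ge c\tau-C\zeta\Delta$.

Next take all $\pi_k=1/2$. Choose the masses of $K-1$ groups so that $\bar\tau_k=4\epsilon$, and give the last group the remaining mass. The first $K-1$ groups have total mass in $[\tau^2/(32\epsilon^2),1)$. If $\omega\le1/4$, admissibility and (2) force $\sigma_k\le1/3$ in each of them that is regular. By (19), such a group has $R_k\ge1/6$. So $\mathcal E_N\ge c\tau^2/\epsilon^2-C\zeta\Delta$.

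Together these give $\mathcal E_N\ge(c-C\zeta)\Delta$. Since $\zeta\le L_0^{-1/6}+(4\epsilon_0)^{1/8}$, suitable constants $L_0,\epsilon_0$ prove the claim.

If $\tau>4\epsilon$, increase $N$ to the first value at which $\tau\le4\epsilon$. At that value $\tau\ge2\epsilon$, so $\Delta\ge1$, and monotonicity completes the proof.

### E.4 Part (b)

It suffices to treat an arbitrary sequence of parameters, passing to subsequences when needed. The assumptions imply $K\to\infty$. First suppose that $\tau/\epsilon$ is bounded. Then $\zeta\to0$ and $\Delta=O(M(\tau))$, so the remainders in (18) and (20) are $o(M(\tau))$.

**Upper bound.** The map $v\mapsto M(\sqrt v)$ is increasing and concave, because each piece is and their values and slopes agree at both junctions.

For $u\le\epsilon$, the arithmetic–geometric mean inequality gives $g(u)=u/2\le M(u)$. For $u>\epsilon$, (12) gives $g(u)\le M(u)+\epsilon/2$, while $M(u)\ge2/27$. Thus $g\le(1+7\epsilon)M$.

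Put $\chi=t_{\max}/\sqrt L$, which tends to one. By (11), Jensen's inequality and concavity,

$$\Pi\le(1+7\epsilon)M(\chi\tau)+\xi\le(1+7\epsilon)\chi^2M(\tau)+\xi.$$

For typical counts, this is $(1+o(1))M(\tau)$.

**Lower bound.** If $\tau\le\tau_\star$ or $\tau\ge3\epsilon/2$, equal masses in (20) give $(1-o(1))M(\tau)$.

In the middle range, assume $\tau_\star^2/\tau^2\to\nu\in[0,1]$, and put $A=2\tau^2/(27\epsilon^2)=\tau^2/(4\tau_\star)$. Then $M(\tau)=(1+\nu+o(1))A$. Choose an even $K_1\in[2,K']$ with $K_1/K\to\nu$. Give $K'-K_1$ groups the mass for which $\bar\tau_k=3\epsilon/2$. Their total mass is

$$m=\frac{K'-K_1}{K}\cdot\frac{4\tau^2}{9\epsilon^2}<1.$$

Divide the remaining mass equally among the other $K_1$ groups.

The first set of groups contributes $(1/6-o(1))m=(1-\nu-o(1))A$ to (20). This suffices when $\nu=0$. When $\nu>0$, we have $m\to0$, and the other groups have $\bar\tau_k=(1+o(1))\tau_\star$. They contribute $(1-o(1))\tau_\star/2=(2\nu-o(1))A$. The total is $(1-o(1))M(\tau)$.

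Finally, suppose $\tau/\epsilon\to\infty$, so that $M(\tau)\to1/2$. Fix $a\ge3$, and increase $N$ to the first value at which $\tau\le a\epsilon$. At that value $\tau\ge a\epsilon/2$. Monotonicity and the bounded case give $\liminf\mathcal E_N\ge(1-2/a)/2$. Let $a\to\infty$ and use $\mathcal E_N\le1/2$.

### E.5 Part (c)

Here $\bar\tau_k=\tau$, $\epsilon/\tau\to\sqrt x$ and $\zeta\Delta\to0$. For typical counts, a fraction $1-o(1)$ of the groups is regular.

Given a rule with $\epsilon$ parity, move all its rates to $r_1$ and replace $\sigma_k$ by $\min\{\sigma_k,\epsilon/(2\tau_k)\}$. The result is admissible by (2). By Lemma 1(i), the cost in a regular group is at most

$$\epsilon+\tfrac12[1-(1-\omega)\epsilon/\tau]^+.$$

With (18), this proves the upper bound.

For the lower bound, take all $\pi_k=1/2$. Eventually more than half of the groups, and so at least two, are regular. By (2), every pair of regular groups satisfies $\sigma_j+\sigma_k\le\epsilon/((1-\omega)\tau)$ for an admissible rule. Averaging over these pairs, the mean of $\sigma_k$ over regular groups is at most $\sqrt x/2+o(1)$. By (19), the error is at least $\tfrac12[1-\sqrt x]^+-o(1)$. Applying (18) completes the proof. ∎
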